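# Propagational MLPs Linearize by Homogeneity: A Short Proof of the Extrapolation Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

A propagational MLP (PMLP) is trained without a graph and evaluated with message passing. Yang, Wu, Wang and Yan (2023) showed that an infinitely wide two-layer ReLU PMLP becomes linear as the feature $tv$ of a testing node moves away from the training data. They identified the limiting slope and gave an $O(1/t)$ rate in terms of node degrees and cosine similarities. This paper gives a short, self-contained proof of both statements. The prediction is a weighted sum of values of one homogeneous function along parallel lines, and on each line the error in the slope is a Taylor remainder.

The proof gives the stronger rate $O(D^2/t^2)$, where $D$ is the largest degree around the testing node, and an example shows that this rate is attained. The same argument covers ordinary MLPs and graph neural networks.

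## 1 Introduction

*Graph Neural Networks* (GNNs) differ from *Multi-Layer Perceptrons* (MLPs) by mixing the representations of adjacent nodes. To separate the effect of this mixing on training from its effect on inference, Yang et al. (2023) introduced *Propagational MLPs* (PMLPs), which run the weights of a trained MLP inside a GNN.

Their main theoretical result describes extrapolation in the *Neural Tangent Kernel* (NTK) regime. It consists of a limit (their Theorem 4) and a rate (their Theorem 5). Following Xu et al. (2021), their proof works in the coordinates of an infinite-dimensional feature map and splits a difference quotient into four Gaussian integrals. It finds the limits of these integrals and then bounds the errors using half-ball volumes, angle estimates and concentration. We obtain both theorems from one application of Taylor's theorem in one variable.

### 1.1 Theoretical Results

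**∘ The limit and the rate.** We prove the two theorems under their original hypotheses (Theorems 3 and 4). For PMLP, the multiplicative constant in the rate is independent of the graph and of the step size. The MLP theorem of Xu et al. follows as the case of an isolated node.

**∘ The range of the bound.** The original rate is asymptotic in $t$. Two supplementary results determine when it holds uniformly over graphs (Propositions 5 and 6).

### 1.2 Why the Proof Is Short

**∘ Message passing only shifts the ray.** After a bias coordinate is appended, the trained MLP is a positively homogeneous function $F$. The PMLP output is a weighted sum of terms $F(tu+b)$, where $u=[v\,|\,0]$ and $b$ does not depend on $t$.

**∘ Rescaling makes the question local.** Since $F(tu+b)=tF(u+b/t)$, only a neighborhood of $u$ matters. The kernel is smooth except at parallel inputs. Training inputs have last coordinate $1$ and $u$ has last coordinate $0$, so $F$ is smooth near $u$.

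Appendices A–C contain the whole proof. They use no lemma of Yang et al. or Xu et al.

## 2 Background and Model Formulation

Take a finite undirected graph with features $x_i\in\mathbb R^d$. Let $\tilde{\mathcal N}_i$ consist of node $i$ and its neighbors, and let $\tilde d_i=|\tilde{\mathcal N}_i|$. As in Yang et al. (2023, Appendix C), the bias is represented by the augmented feature $\hat x=[x\,|\,1]\in\mathbb R^{d+1}$.

### 2.1 The Two-Layer MLP and GNN

Let $\sigma$ be the ReLU. The MLP is $g(z;\theta)=m^{-1/2}\sum_{k=1}^m a_k\sigma(\omega_k^\top z)$, with standard Gaussian initialization. Its tangent feature is $\nabla_\theta g(z;\theta)$. At infinite width, this gives a Hilbert-space feature map $\phi$ with kernel

$$
K(p,z)=\langle\phi(p),\phi(z)\rangle
=\mathbb E_{\omega\sim N(0,I)}\Big[\big(p^\top z+(\omega^\top p)(\omega^\top z)\big)\,\mathbf 1\{\omega^\top p>0,\ \omega^\top z>0\}\Big].
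\tag{1}
$$

The GNN averages over neighborhoods before each of the two layers. The first average replaces the input at node $i$ by

$$
\bar z_i=\frac1{\tilde d_i}\sum_{k\in\tilde{\mathcal N}_i}\hat x_k .
$$

The second average commutes with the linear output layer, so the output at node $j$ is $\tilde d_j^{-1}\sum_{i\in\tilde{\mathcal N}_j}g(\bar z_i;\theta)$. Differentiating in $\theta$ gives the feature map

$$
\phi_{gnn}(x_j)=\frac1{\tilde d_j}\sum_{i\in\tilde{\mathcal N}_j}\phi(\bar z_i).
\tag{2}
$$

### 2.2 PMLP and Its Slope

In the NTK regime (Jacot et al., 2018), training with squared loss means taking the minimum-norm least-squares weight vector on a finite training set. Write $w^*_{mlp}$ and $w^*_{gnn}$ for these vectors under the two feature maps. The infinitely wide models of Yang et al. (2023, Section 4.1) are

$$
f_{mlp}(x)=\langle w^*_{mlp},\phi(\hat x)\rangle,\qquad
f_{pmlp}(x)=\langle w^*_{mlp},\phi_{gnn}(x)\rangle,\qquad
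f_{gnn}(x)=\langle w^*_{gnn},\phi_{gnn}(x)\rangle .
$$

The testing node $0$ has feature $x_0=tv$. The edges, the other features and the trained weights stay fixed as $t$ varies. We assume $v\ne0$, since otherwise every slope is zero. For a step $\Delta t>0$, the quantity of interest is

$$
S(t)=\frac{f_{pmlp}((t+\Delta t)v)-f_{pmlp}(tv)}{\Delta t}.
$$

We use the abbreviations

$$
u=[v\,|\,0],\qquad
\rho_i=\frac1{\tilde d_0\tilde d_i},\qquad
\rho=\sum_{i\in\tilde{\mathcal N}_0}\rho_i,\qquad
D=\max_{i\in\tilde{\mathcal N}_0}\tilde d_i .
$$

## 3 Theoretical Insights on Extrapolation

### 3.1 Homogeneity Perspective on MLP, PMLP and GNN

**Reduction to one function.** Put $F(z)=\langle w^*_{mlp},\phi(z)\rangle$ for $z\in\mathbb R^{d+1}$.

**Lemma 1.** *The function $F$ satisfies $F(sz)=sF(z)$ for $s>0$ and is smooth in a neighborhood of $u$. Moreover,*

$$
f_{pmlp}(tv)=\sum_{i\in\tilde{\mathcal N}_0}\rho_i\,F(tu+b_i),
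\qquad
b_i=\Big[\sum_{k\in\tilde{\mathcal N}_i\setminus\{0\}}x_k\ \Big|\ \tilde d_i\Big].
\tag{3}
$$

Fix a closed ball of radius $r>0$ around $u$ inside this neighborhood. Let $M$ bound the operator norm of the Hessian of $F$ on that ball. Both constants depend only on the training samples and $v$.

**Slope along a shifted ray.** Define

$$
E(b,t)=\frac{F((t+\Delta t)u+b)-F(tu+b)}{\Delta t}-F(u).
$$

**Lemma 2.** *If $t,\Delta t>0$ and $\|b\|\le rt$, then*

$$
|E(b,t)|\le\frac{M\|b\|^2}{2t^2}.
$$

### 3.2 Extrapolation Behavior of PMLP

**The limiting slope.** The first consequence is Theorem 4 of Yang et al.

**Theorem 3.** *Let $c_v=F(u)$. For every $\Delta t>0$,*

$$
S(t)\longrightarrow c_v\sum_{i\in\tilde{\mathcal N}_0}(\tilde d_0\tilde d_i)^{-1}
\qquad\text{as }t\to\infty .
$$

*The constant $c_v$ is the limiting slope of $f_{mlp}$ in direction $v$.*

**The convergence rate.** Let $\alpha_i$ be the cosine of the angle between the feature of node $i$ and the mean feature of its neighbors. As in Yang et al., assume $\alpha_i\in[0,1]$, and put $\alpha_{min}=\min_{i\in\tilde{\mathcal N}_0}\alpha_i$. For an isolated testing node, put $\alpha_{min}=1$. Their Theorem 5 is the bound (5) below, whose left side is defined only when $c_v\neq0$.

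**Theorem 4.** *Suppose the features are normalized, or just that $\|x_k\|\le1$ for $k\ne0$. For all $\Delta t>0$ and $t\ge\sqrt2D/r$,*

$$
|S(t)-c_v\rho|\le\rho M\,\frac{D^2}{t^2}.
\tag{4}
$$

*If $c_v\ne0$, then with $C=M/|c_v|$ and for all $t\ge\max\{\sqrt2D/r,\ D^2\}$,*

$$
\left|\frac{S(t)}{c_v\rho}-1\right|
\le C\,\frac{1+(D-1)\sqrt{1-\alpha_{min}^2}}{t}.
\tag{5}
$$

**Remark.** Both theorems also hold for $f_{gnn}$, with $F$, $c_v$, $r$ and $M$ defined from $w^*_{gnn}$. In that case $c_v$ need not equal the slope of the MLP.

### 3.3 Further Discussions

The two results in this subsection are not needed for Theorems 3 and 4.

**Q1: Does (5) hold at every distance?** This depends on where the cosines are measured. The angle computation in the appendix of Yang et al. takes place in $\mathbb R^{d+1}$, after the bias is appended. With that convention, no threshold on $t$ is needed.

**Proposition 5.** *The function $F$ is $L$-Lipschitz for some $L$ depending only on the training samples. Suppose that $\|x_k\|\le 1$ for $k\neq0$, that $c_v\ne0$, and that the $\alpha_i\in[0,1]$ are computed from the augmented features. Then (5) holds for all $t,\Delta t>0$, with $C=8L/|c_v|$.*

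**Q2: Can the rate or the threshold be improved?** The rate in (4) is attained. If the cosines are computed from the raw features, the threshold of order $D^2$ in (5) is also necessary.

**Proposition 6.** *Let $\|v\|=1$, and train on the single sample $v$ with label $1$. Test on the complete graph with $D$ nodes, where $x_k=v$ for all $k\ne0$. Then the raw features have $\alpha_{min}=1$ for $t>0$. For fixed $\Delta t$, as $t/D\to\infty$,*

$$
\left|\frac{S(t)}{c_v\rho}-1\right|=\left(\frac{4}{2+3\pi}+o(1)\right)\frac{D^2}{t^2}.
$$

Take $t=\varepsilon D^2$ and let $D\to\infty$. Then $t$ times the relative error tends to $4/((2+3\pi)\varepsilon)$, which exceeds any given constant when $\varepsilon$ is small. So, for raw cosines, no graph-independent constant makes (5) valid from a threshold $o(D^2)$ onward.

## 4 Related Works

**Extrapolation of ReLU networks.** Finite ReLU networks are eventually affine along rays, a fact used by Hein et al. (2019). Xu et al. (2021) proved linear extrapolation with rate $O(1/t)$ at infinite width, and their proof already rescales the arguments of the ReLU indicators by $t$. The closest work is Yang et al. (2023). The model, the limit in Theorem 3 and the bound (5) are theirs. They also obtained the feature map (2), through the graph NTK recursion of Du et al. (2019). Kim (2025) applies the feature-map method to a different limit, in which the training set moves to infinity.

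**Homogeneity of tangent kernels.** Combining the representer theorem with homogeneity to study extrapolation is not new. Wu et al. (2022, Theorem 5) do so for bias-free MLP kernels, whose predictors are exactly linear on rays from the origin. Ziomek et al. (2025) use asymptotic homogeneity to study the growth of predictions. Growth alone does not control fixed-step slopes, as $t+\sin t$ shows. The step added here is to use smoothness at $[v\,|\,0]$ to control slopes on shifted rays. We are not aware of an earlier proof of the PMLP theorem along these lines, or of the rate (4).

**Classical ingredients.** The closed form of (1) comes from the arc-cosine kernels of Cho and Saul (2009); see also Bietti and Mairal (2019). We recompute it in Appendix A, along with the standard representer argument. The function $\tau h(1/\tau)$ in Appendix B is the perspective construction from convex analysis (Combettes, 2018), although no convexity is used.

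## 5 More Discussions and Conclusion

**What delays linearization?** Each offset satisfies $\tilde d_i\le\|b_i\|\le\sqrt2\,\tilde d_i$ for normalized features, however well they are aligned, because the bias coordinates add up. In Proposition 6 all raw features point in the same direction, yet the relative error of PMLP is asymptotically $D^2$ times that of the MLP. For this family, it confirms the suggestion of Yang et al. that message passing delays linearization.

**Current limitations.** Like the original theorem, these results concern two-layer models in the NTK regime with fixed trained weights. They describe the shape of the predictor and give no guarantee on test error.

**Conclusion.** The limiting slope of a PMLP is the value of the trained function at $[v\,|\,0]$, multiplied by a degree factor. Its error is a weighted sum of Taylor remainders, which gives the limit and the rate together.

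## Appendix A. Proof for Lemma 1

A component of the weight vector orthogonal to all training features increases the norm and leaves the loss unchanged. The minimum-norm solution therefore lies in the span of those features, and

$$
F(z)=\sum_j\lambda_jK(p_j,z)
$$

is a finite sum. For $w^*_{mlp}$, the $p_j$ are the augmented training inputs. For $w^*_{gnn}$, by (2), they are neighborhood averages in the training graph. In both cases every $p_j$ has last coordinate $1$.

Let $\gamma\in[0,\pi]$ be the angle between nonzero vectors $p$ and $z$. Project $\omega$ onto a plane containing them. The projection has a uniform polar angle $\psi$ and an independent radius with second moment $2$. Hence (1) becomes

$$
K(p,z)=\frac{\|p\|\|z\|}{2\pi}\int_{\gamma-\pi/2}^{\pi/2}\big(\cos\gamma+2\cos\psi\cos(\psi-\gamma)\big)\,d\psi
=\frac{\|p\|\|z\|}{2\pi}\big(\sin\gamma+2(\pi-\gamma)\cos\gamma\big).
\tag{6}
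$$

This expression is positively homogeneous in $z$. It is smooth off the line $\mathbb Rp$, because $\arccos$ is smooth on $(-1,1)$. The vector $u$ is nonzero and has last coordinate $0$, so it lies on none of the finitely many lines $\mathbb Rp_j$. Thus $F$ is homogeneous and smooth near $u$.

Finally, if $i\in\tilde{\mathcal N}_0$ then $0\in\tilde{\mathcal N}_i$, so $\bar z_i=(tu+b_i)/\tilde d_i$. By (2) and homogeneity,

$$
f_{pmlp}(tv)=\frac1{\tilde d_0}\sum_{i\in\tilde{\mathcal N}_0}F(\bar z_i)=\sum_{i\in\tilde{\mathcal N}_0}\rho_iF(tu+b_i).\qquad\blacksquare
$$

## Appendix B. Proof for Lemma 2

Put $h(s)=F(u+sb)$. Since $\|b\|\le rt$, we have $|h''|\le M\|b\|^2$ on $[0,1/t]$.

For $\tau\ge t$, homogeneity gives $F(\tau u+b)=\tau h(1/\tau)$. The derivative of this function in $\tau$ is $h(s)-sh'(s)$, where $s=1/\tau$. By the mean value theorem, there is therefore an $s\in(0,1/t)$ with

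$$
E(b,t)=h(s)-sh'(s)-h(0).
$$

Here $h(s)-sh'(s)$ is the first-order Taylor polynomial of $h$ at $s$, evaluated at $0$. Taylor's theorem gives

$$
|E(b,t)|\le\tfrac12M\|b\|^2s^2\le\frac{M\|b\|^2}{2t^2}.\qquad\blacksquare
$$

## Appendix C. Proof for Theorem 3 and Theorem 4

By (3),

$$
S(t)-c_v\rho=\sum_{i\in\tilde{\mathcal N}_0}\rho_i\,E(b_i,t).
\tag{7}
$$

### C.1 Proof for Theorem 3

The $b_i$ are fixed, so each term of (7) tends to $0$ by Lemma 2. For an isolated testing node we have $\rho=1$ and $f_{pmlp}=f_{mlp}$. Since $F$ does not depend on the graph, $c_v$ is the limiting slope of the MLP. $\blacksquare$

### C.2 Proof for Theorem 4

Normalization gives $\|b_i\|^2\le(\tilde d_i-1)^2+\tilde d_i^2\le2D^2$. For $t\ge\sqrt2D/r$, Lemma 2 then gives $|E(b_i,t)|\le MD^2/t^2$, and (7) yields (4). If also $t\ge D^2$, then

$$
\frac{D^2}{t^2}\le\frac1t\le\frac{1+(D-1)\sqrt{1-\alpha_{min}^2}}{t}.
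$$

Dividing (4) by $|c_v|\rho$ yields (5). $\blacksquare$

## Appendix D. Proof for Proposition 5

Write (6) as $\|p\|\|z\|\kappa(\gamma)$. Off the line $\mathbb Rp$, its gradient in $z$ has norm $\|p\|\sqrt{\kappa(\gamma)^2+\kappa'(\gamma)^2}$, which is bounded. The function is continuous everywhere, and a segment not contained in that line meets it at most once. So $K(p,\cdot)$ is Lipschitz, with segments inside the line covered by continuity. Hence $F$ is $L$-Lipschitz for some $L$.

Let $z=tu+b$. Homogeneity gives $F(z+\Delta t\,z/t)=F(z)+\Delta t\,F(z/t)$, so

$$
E(b,t)=\frac{F(z+\Delta t\,u)-F(z+\Delta t\,z/t)}{\Delta t}+\big(F(z/t)-F(u)\big).
$$

Each of the two terms has absolute value at most $L\|b\|/t$. The definition of $E$, with $F(0)=0$, also gives $|E(b,t)|\le2L\|v\|$. Therefore

$$
|E(b_i,t)|\le2L\min\{\sqrt2D/t,\ \|v\|\}\qquad\text{for all }t>0.
\tag{8}
$$

Put $B=1+(D-1)\sqrt{1-\alpha_{min}^2}$. By (7), it suffices to show $|E(b_i,t)|\le8LB/t$. This follows at once from (8) if $D=1$ or $t\|v\|\le4$.

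Otherwise node $0$ has neighbors, and their mean augmented feature is $[\bar x\,|\,1]$ with $\|\bar x\|\le1$. This vector makes an angle of at least $\pi/4$ with $u$. The vector $\hat x_0=[tv\,|\,1]$ makes an angle of at most $\arctan(1/4)<\pi/12$ with $u$. The angle between the two vectors is thus at least $\pi/6$, so $0\le\alpha_{min}\le\alpha_0\le\cos(\pi/6)$. It follows that $B\ge D/2$, and (8) gives $|E(b_i,t)|\le4\sqrt2LB/t\le8LB/t$. $\blacksquare$

## Appendix E. Proof for Proposition 6

All raw features are positive multiples of $v$, so $\alpha_{min}=1$. We have $\rho=1/D$ and $F=K(p,\cdot)/K(p,p)$, where $p=[v\,|\,1]$ and $K(p,p)=2$.

Every neighborhood average equals $[\tau v\,|\,1]$, where $\tau=(t+D-1)/D$. For $\tau>1$, its angle with $p$ is $\pi/4-\arctan(1/\tau)$. Formula (6) gives $f_{pmlp}(tv)=G(\tau)/(4\pi)$, where

$$
G(\tau)=\tau-1+2(\tau+1)\Big(\frac{3\pi}4+\arctan\frac1\tau\Big).
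$$

It also gives $c_v=(1+3\pi/2)/(4\pi)$. Differentiating,

$$
G'(\tau)=1+\frac{3\pi}2+2\arctan\frac1\tau-\frac{2(\tau+1)}{\tau^2+1}
=1+\frac{3\pi}2-\frac2{\tau^2}+O(\tau^{-3}).
$$

By the mean value theorem, for some $\xi\in(\tau,\tau+\Delta t/D)$,

$$
\frac{S(t)}{c_v\rho}-1=\frac{G'(\xi)}{1+3\pi/2}-1=-\frac{4}{(2+3\pi)\,\xi^2}+O(\xi^{-3}).
$$

Since $0\le\xi-t/D\le1+\Delta t$, we have $\xi\sim t/D$ as $t/D\to\infty$, which proves the claim. $\blacksquare$
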